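\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\cov}{\widetilde{\mathcal{R}}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\mult}[1]{[\![#1]\!]}

\title{Nearly product-form Petri nets in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

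\begin{document}
\maketitle

\begin{abstract}
A product form yields the ergodicity condition and the steady-state distribution of an infinite-state stochastic Petri net. However one additional transition may destroy it, and it does not describe how the marking moves. Both issues matter most close to saturation. In this paper, we study nets with any number of unbounded places and with marking-independent rates $\lambda+\eps\kappa+o(\eps)$, where $\lambda$ satisfies the traffic equations of product-form theory and is critically loaded. The transitions with $\lambda_t=0$ are arbitrary, provided that they create no new reachable marking. This setting covers the heavy-traffic regime of all $\mathsf{\Pi}^2$-nets, as well as nets that have no product form. We define a polyhedral cone and a linear form $\theta$, which can be computed to any precision from rational data, and we prove the following as $\eps\to0$: (1) the net is ergodic if $\theta$ is negative on all rays of the cone, and transient if it is positive on one of them; (2) in the first case, the steady-state distribution approaches in total variation a product form determined by $\theta$; (3) in all cases, the rescaled marking process converges to a reflected Brownian motion in the cone.
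\end{abstract}

\section{Introduction}

\subparagraph*{Long-run analysis of infinite-state systems.}
Given a stochastic model with infinitely many states, one wants to know (1) whether it is ergodic, (2) what its steady-state distribution is, and (3) how its state evolves over long periods. Open queuing networks are the standard case where all three are understood. Jackson~\cite{Jackson} answered the first two questions by a product form. Reiman~\cite{Reiman} answered the third one in \emph{heavy traffic}, that is, close to the boundary of ergodicity: the rescaled queue lengths behave as a reflected Brownian motion in an orthant.

Much less is known when activities synchronise. Stochastic Petri nets with one unbounded place are treated in~\cite{FN}, and long-run frequencies of systems with two counters in~\cite{BKKN}. For the related model of constrained random walks in arbitrary dimension, ergodicity is undecidable~\cite{Gamarnik}.

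\subparagraph*{Product-form Petri nets.}
A net has a product-form invariant measure as soon as its non-linear traffic equations have a positive solution~\cite{Kelly,MN}. The $\mathsf{\Pi}^2$-nets of~\cite{HMSS}, which are the weakly reversible nets of deficiency zero~\cite{MN}, have this property for all rates. Their layered subclass of $\mathsf{\Pi}^3$-nets was introduced in~\cite{HMN}. Bouyer, Haddad and Jug\'e~\cite{BHJ} extended it to unbounded nets; for live open $\mathsf{\Pi}^3$-nets, they characterised ergodicity and computed the normalising constant.

This theory leaves question (3) aside. It is also fragile, since a single transition modelling a rare event, such as an abortion or a time-out, may invalidate it. In heavy traffic, such a transition cannot be ignored. At distance $\eps$ from saturation, markings have size $\eps^{-1}$ and evolve over times $\eps^{-2}$, so a transition of rate $\eps$ moves as many tokens as the net contains. It may thus decide ergodicity by itself (see Example~\ref{ex:stab}).

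\subparagraph*{Heavy traffic.}
Brownian limits are known for several families of queuing models. Those closest to Petri nets are feedforward fork-join networks~\cite{Nguyen} and bandwidth-sharing networks~\cite{KKLW}, whose limits live in polyhedral cones. The general method~\cite{Bramson,Williams} starts from a fluid model and from idleness processes attached to the faces of the state space. A Petri net does not come with a description of this kind. The diffusion approximations of Petri nets in~\cite{Beccuti} concern another regime, that of large populations with density-dependent rates.

Convergence of steady states is a separate problem, solved for generalised Jackson networks in~\cite{GZ}. The Brownian motions with exponential steady states are studied in~\cite{HW}, and asymptotic product forms are obtained in~\cite{DGX} when the loads approach one at widely separated speeds. Error bounds for perturbed queuing models~\cite{DP} rest on estimates that have to be established for each model.

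\subparagraph*{Our contributions.}
We call a vector $\lambda$ of non-negative rates \emph{balanced} if its traffic equations have a positive solution, and if the transitions of rate zero create no new reachable marking. Every weakly reversible net has balanced rates, whatever its deficiency, and all positive rates of a $\mathsf{\Pi}^2$-net are balanced. A balanced vector is subcritical, critical or supercritical. In the critical case it determines a polyhedral \emph{bottleneck cone} $F$, and we study the rates $\lambda+\eps\kappa+o(\eps)$, for which there is in general no product form. Rates never depend on the marking. Our results are the following.
\begin{itemize}
\item We first classify the balanced vectors themselves. The net is ergodic if $\lambda$ is subcritical, null recurrent if $\lambda$ is critical and $\dim F\leqslant2$, and transient otherwise (Theorem~\ref{th:rec}). The recurrence of Jackson networks was recently classified by Popov~\cite{Popov}.
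\item Our main result describes the ergodicity region to first order around every critical balanced vector. We define a \emph{response vector} $\theta$, which is linear in $\kappa$ and computable to any precision from rational data. For small $\eps$, the net is ergodic if $\theta$ is negative on all rays of $F$, and transient if it is positive on one of them. In the first case, the steady-state distribution approaches a product form in total variation (Theorem~\ref{th:erg}). The borderline case is not decided.
\item We prove that the rescaled marking process, started for instance from a fixed marking, converges to a reflected Brownian motion in $F$ (Theorem~\ref{th:rbm}). In particular, Reiman's theorem for Markovian networks extends to all $\mathsf{\Pi}^2$-nets. No layering or liveness is assumed, $F$ need not be simplicial, and places that are not bottlenecks may be unbounded.
\end{itemize}

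We do not use fluid models. Instead, we view the reachability graph as a periodic medium with a possibly infinite unit cell, and we homogenise it. Several tools are borrowed. The shape of the reachability set goes back to Eilenberg and Sch\"utzenberger~\cite{ES}. Cycles replace reversibility as in the work of Varadhan~\cite{Varadhan} and Mathieu~\cite{Mathieu}. We use two-scale limits~\cite{Allaire} and the heat-kernel methods of Nash~\cite{Nash} and Davies~\cite{Davies}, and our formula for the drift is a linear-response relation in the spirit of~\cite{LR}. The new step is an estimate that holds uniformly on the whole reachability set, boundary included (Lemma~\ref{lem:key}). It lets us construct the steady-state distribution without knowing beforehand that it exists.

Section~\ref{sec:nets} presents the model. Section~\ref{sec:qual} studies reachable markings and recurrence, and Section~\ref{sec:quant} contains the heavy-traffic results. Complete proofs are given in the appendix.

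\section{Nearly product-form Petri nets}
\label{sec:nets}

\subparagraph*{Notations.}
For $x,y\in\bbR^P$, we write $x\cdot y$ for the scalar product and $|x|$ for the Euclidean norm. Inequalities between vectors are componentwise, and vectors are often written as formal sums of places. For $\mu\in\bbR_{>0}^P$ and $v\in\bbZ^P$, we set $\mu^v=\prod_p\mu_p^{v(p)}$.

\begin{definition}[Stochastic Petri net]
A \emph{Petri net} consists of finite sets $P$ of places and $T$ of transitions and, for each $t\in T$, of an input bag $W^-(t)$ and an output bag $W^+(t)$ in $\bbN^P$. We set $W(t)=W^+(t)-W^-(t)$. A marking $m\in\bbN^P$ \emph{enables} $t$ if $m\geqslant W^-(t)$, and firing $t$ then leads to $m+W(t)$. Given rates $\lambda\in\bbR_{\geqslant0}^T$, the \emph{marking process} is the continuous-time Markov chain in which every enabled transition $t$ fires at rate $\lambda_t$.
\end{definition}

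We fix a net and an initial marking $m_0$, and we denote by $\calR$ the set of markings reachable from $m_0$ with the transitions of $T$. The \emph{bag graph} has the bags as vertices, and one edge $W^-(t)\to W^+(t)$ per transition. The net is \emph{weakly reversible} if every edge of this graph lies on a directed cycle.

\begin{definition}[Balanced rates]
Let $\lambda\in\bbR_{\geqslant0}^T$ and $T_0=\{t\mid\lambda_t>0\}$. The vector $\lambda$ is \emph{balanced} if:
\begin{itemize}
\item[(B1)] there is $\mu\in\bbR_{>0}^P$ such that the numbers $\phi_t=\lambda_t\mu^{W^-(t)}$ satisfy, for every bag $b$,
\[\sum_{t\,:\,W^-(t)=b}\phi_t=\sum_{t\,:\,W^+(t)=b}\phi_t\,;\]
\item[(B2)] every marking of $\calR$ is reachable from $m_0$ with transitions of $T_0$ only.
\end{itemize}
\end{definition}

The equations (B1) are the traffic equations. They say that $\phi$ is a circulation on the bag graph. Hence the subnet $T_0$ is weakly reversible, and the marking process is irreducible on $\calR$ for all rates that are positive on $T_0$. We call such a process \emph{ergodic} when it is positive recurrent. For the rates $\lambda$, the product form
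\[\nu(m)=\mu^{m-m_0}\]
is an invariant measure~\cite{Kelly,MN}. It does not depend on the choice of $\mu$. Indeed, on each component of the bag graph of $T_0$, the vector $(\mu^b)_b$ is an invariant measure of a finite irreducible chain, and this determines $\mu^{W(t)}$ for $t\in T_0$.

In a $\mathsf{\Pi}^2$-net, and thus in a closed or open $\mathsf{\Pi}^3$-net, all positive rate vectors are balanced~\cite{HMSS,MN,BHJ}. In an arbitrary weakly reversible net, one gets balanced rates by choosing any $\mu$ and any positive circulation $\phi$. One may then add, with rate zero, any transitions that preserve $\calR$.

\begin{example}
\label{ex:net}
Our running example has places $p_1,p_2,q_1,q_2$, initial marking $0$, and transitions
\[
\begin{array}{lll}
t_1: 0\to p_1+q_1, & t_2: p_1+q_1\to p_2+q_2,\quad & t_3: p_2+q_2\to 0,\\
t_4: q_1\to q_2, & t_5: q_2\to q_1, & t_6: p_1+q_2\to 0.
\end{array}
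\]
Transitions $t_1,\dots,t_5$ form an open $\mathsf{\Pi}^3$-net with two layers. Processes go through the stages $p_1$ and $p_2$, and each of them brings a resource that switches between $q_1$ and $q_2$. The reachability set is $\{m\mid m(p_1)+m(p_2)=m(q_1)+m(q_2)\}$. Transition $t_6$ aborts a process and preserves this set. Hence $\lambda$ is balanced whenever $\lambda_1,\dots,\lambda_5>0$ and $\lambda_6=0$. When $\lambda_6>0$, no measure $\mu^m$ is invariant: the balance equations at the markings $0$, $p_2+q_1$ and $p_1+q_2$ would force $\lambda_6=0$.
\end{example}

From now on, $\lambda$ is a balanced vector.

\section{Qualitative analysis}
\label{sec:qual}

We first recall the shape of $\calR$. We then describe the directions in which a critical net congests, and we use them to classify recurrence.

\subsection{Reachable markings}

A \emph{period} is an element of $M=\{v\in\bbN^P\mid m_0+v\in\calR\}$. Let $H$ be the set of minimal non-zero periods, and $B$ the set of minimal elements of $\calR$. Both are finite by Dickson's lemma. The following is classical~\cite{ES}.

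\begin{lemma}
\label{lem:struct}
For $m\in\calR$ and $v\in\bbN^P$, we have $m+v\in\calR$ if and only if $v\in M$. A non-negative difference of two periods is a period. The set $M$ is the monoid generated by $H$, and $\calR=B+M$.
\end{lemma}

\begin{definition}[Load]
The vector $\lambda$ is \emph{subcritical} if $\mu^h<1$ for all $h\in H$, \emph{supercritical} if $\mu^h>1$ for some $h\in H$, and \emph{critical} otherwise.
\end{definition}

\subsection{Bottlenecks and phases}

Assume that $\lambda$ is critical, and let $H_0=\{h\in H\mid\mu^h=1\}$. We denote by $M_0$, $\Lambda$, $F$ and $V$ the monoid, the group, the convex cone and the vector space generated by $H_0$. We call $F$ the \emph{bottleneck cone} and set $k=\dim V$. The orthogonal projection of $x\in\bbR^P$ on $V$ is written $x_V$. We also set $h^*=\sum_{h\in H_0}h$, and we call its support $S$ the set of \emph{bottleneck places}.

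Far inside $F$, bottleneck places never block a transition. This situation is described by the set $\cov=\calR+\Lambda\subseteq\bbZ^P$. We say that $t$ is \emph{available} in $z\in\cov$ if $z(p)\geqslant W^-(t)(p)$ for all $p\notin S$. A \emph{phase} is an element of $Y=\cov/\Lambda$. Availability, the weight $\nu(z)=\mu^{z-m_0}$ and the distance from $z$ to $V$ only depend on the phase of $z$.

\begin{lemma}
\label{lem:phase}
If $\lambda$ is critical, there are constants $C,c>0$ such that the following hold.
\begin{itemize}
\item[(a)] $M_0=\Lambda\cap\bbN^P$ and $F=V\cap\bbR^P_{\geqslant0}$.
\item[(b)] Let $y$ be a phase and $m_y\in\calR\cap y$. Every $z\in y$ with $z\geqslant m_y$ on $S$ belongs to $\calR$, and $\calR\cap y\subseteq m_y-nh^*+M_0$ for some $n\in\bbN$.
\item[(c)] The edges $z\to z+W(t)$, for $t$ available in $z$, form a connected graph on $\cov$.
\item[(d)] $\nu(Y)<\infty$, and the phases at distance at least $r$ from $V$ have total weight at most $Ce^{-cr}$.
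\item[(e)] For $Y'\subseteq Y$, $x\in V$ and $r\geqslant1$, the markings $m\in\calR$ with phase in $Y'$ and $|m_V-x|\leqslant r$ have total weight at most $Cr^k\nu(Y')$.
\end{itemize}
\end{lemma}

We write $\bar\nu=\nu/\nu(Y)$, which is a probability distribution on $Y$.

\subsection{Recurrence analysis}

\begin{theorem}
\label{th:rec}
For balanced rates $\lambda$, the marking process is ergodic if $\lambda$ is subcritical, null recurrent if $\lambda$ is critical and $k\leqslant2$, and transient otherwise. Moreover, if $\lambda$ is subcritical (resp.\ supercritical), then the process is ergodic (resp.\ transient) for all positive rates close enough to $\lambda$, balanced or not.
\end{theorem}

Thus a balanced vector on the boundary of the ergodicity region is critical. In a $\mathsf{\Pi}^2$-net, this applies to every positive vector of that boundary.

\begin{example}
In Example~\ref{ex:net}, $H$ consists of the four vectors $p_i+q_j$. For $\lambda=(1,1,4,1,2,0)$ we find $H_0=\{p_1+q_1\}$. The process is null recurrent, and the phases are the pairs $(m(p_2),m(q_2))\in\bbN^2$. For $\lambda=(1,1,1,1,1,0)$ we find $H_0=H$. There is a single phase, $F$ is a three-dimensional cone with four facets, and the process is transient.
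\end{example}

\section{Quantitative analysis}
\label{sec:quant}

Throughout this section, $\lambda$ is balanced and critical. We consider positive rates
\[\lambda^\eps=\lambda+\eps\kappa^\eps,\qquad\text{where }\kappa^\eps\to\kappa\in\bbR^T\text{ as }\eps\downarrow0,\]
and we denote the corresponding marking process by $X^\eps$.

\subsection{The response vector}

We look for a measure $\nu e^{\eps w}$ on $\cov$ that is invariant to first order in $\eps$. This leads to a linear equation for $w$, which we now set up.

A \emph{field} is a family $J=(J_t)_{t\in T}$ of real functions on $Y$, where $J_t(y)=0$ if $t$ is not available in $y$. We set $\langle J,J'\rangle_Y=\sum_{t,y}\bar\nu(y)J_t(y)J'_t(y)$, with norm $\|\cdot\|_Y$. We view $\kappa$ as the field equal to $\kappa_t$ wherever $t$ is available.

Choose a root bag in each component of the bag graph of $T_0$. For $t\in T_0$, let $W^\circ(t)$ be the root of its component minus $W^-(t)$; for $t\notin T_0$, let $W^\circ(t)=0$. A function $u:\cov\to\bbR$ has \emph{slope} $\xi\in V$ if $u(z+v)=u(z)+\xi\cdot v$ for all $z\in\cov$ and $v\in\Lambda$. It then defines two fields, given for $t$ available in $z$ by
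\begin{equation}
\label{eq:grad}
\nabla_tu(z)=u(z+W(t))-u(z),\qquad\nabla^\circ_tu(z)=u(z+W^\circ(t))-u(z).
\end{equation}
Let $\calU$ be the space of functions that have a slope and satisfy $\|\nabla u\|_Y<\infty$, taken modulo constants. We define
\[\calE_Y(u,w)=\sum_{t\in T_0}\lambda_t\sum_{y\in Y}\bar\nu(y)\,\nabla_tu(y)\,\nabla^\circ_tw(y).\]
A function is \emph{simple} if it is of the form $z\mapsto\xi\cdot z+\psi(z)$, where $\xi\in V$ and $\psi$ is a finitely supported function of the phase.

\begin{lemma}
\label{lem:cell}
The norm $\|\nabla u\|_Y$ makes $\calU$ a Hilbert space, on which $\calE_Y$ is bounded and coercive and the slope is continuous. Every element of $\calU$ is a limit of simple functions with the same slope.
\end{lemma}

The Lax--Milgram theorem therefore justifies the next definition.

\begin{definition}[Response vector and diffusion matrix]
The \emph{response vector} $\theta\in V$ is the slope of the unique $w\in\calU$ such that
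\begin{equation}
\label{eq:cell}
\calE_Y(u,w)=\langle\nabla u,\kappa\rangle_Y\qquad\text{for all }u\in\calU.
\end{equation}
For $\xi\in V$, let $u_\xi\in\calU$ be the unique function of slope $\xi$ such that $\calE_Y(u_\xi,\chi)=0$ for all $\chi\in\calU$ of slope $0$. The linear map $A:V\to V$ is defined by $\xi'\cdot A\xi=\calE_Y(u_\xi,u)$, where $u\in\calU$ is any function of slope $\xi'$.
\end{definition}

The map $A$ need not be symmetric, but $\xi\cdot A\xi=\calE_Y(u_\xi,u_\xi)>0$ for $\xi\neq0$. Taking $u=u_\xi$ in~\eqref{eq:cell} gives
\begin{equation}
\label{eq:einstein}
\langle\nabla u_\xi,\kappa\rangle_Y=\theta\cdot A\xi.
\end{equation}

\begin{proposition}
\label{prop:comp}
Given a marked net and a rational balanced vector $\lambda$, one can compute $H$ and the numbers $\mu^h$, and thus decide which case of Theorem~\ref{th:rec} holds. If $\lambda$ is critical and $\kappa$ is rational, one can compute $\theta$ and $A$ to any prescribed precision. If moreover $H_0=H$, they are rational and can be computed exactly.
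\end{proposition}

\subsection{Ergodicity and steady-state distribution}

\begin{theorem}
\label{th:erg}
Let $\lambda$ be balanced and critical, let $\lambda^\eps=\lambda+\eps\kappa+o(\eps)$ be positive rates, and let $\theta$ be the response vector.
\begin{itemize}
\item[(1)] If $\theta\cdot h>0$ for some $h\in H_0$, then $X^\eps$ is transient for all small enough $\eps$.
\item[(2)] If $\theta\cdot h<0$ for all $h\in H_0$, then $X^\eps$ is ergodic for all small enough $\eps$. Let $\pi^\eps$ be its steady-state distribution, and let $\rho^\eps$ be the distribution on $\calR$ proportional to $\prod_p(\mu_pe^{\eps\theta_p})^{m(p)}$. Then
\[\lim_{\eps\to0}\ \sum_{m\in\calR}\frac{(\pi^\eps(m)-\rho^\eps(m))^2}{\rho^\eps(m)}=0.\]
In particular, the total variation distance between $\pi^\eps$ and $\rho^\eps$ tends to $0$. Under $\pi^\eps$, the vector $\eps m$ converges in law, with all its moments, to the distribution on $F$ whose density is proportional to $e^{\theta\cdot x}$.
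\end{itemize}
\end{theorem}

\begin{proof}[Proof (sketch)]
Equation~\eqref{eq:cell} says that, under the measure $\nu e^{\eps w}$, the probability flow created by the perturbation is a limit of combinations of closed walks of $\cov$. The contribution of a closed walk telescopes, except when the boundary of $\calR$ cuts it. Functions that vary on the scale $\eps^{-1}$ put a vanishing weight on this boundary. Hence the bilinear form of $X^\eps$ is close to a form for which $\rho^\eps$ is exactly invariant. A Hardy inequality then gives~(1), and a Poincar\'e inequality gives~(2).
\end{proof}

When $T_0$ forms a live open $\mathsf{\Pi}^3$-net, the normalising constant of $\rho^\eps$ is a sum of the kind evaluated in~\cite{BHJ}, although the whole net need not have a product form.

\begin{example}
\label{ex:stab}
Take $\lambda=(1,1,1,1,1,0)$ in Example~\ref{ex:net}. There is one phase, so $\calU$ can be identified with $V$. Write $\xi_1=\xi\cdot(p_1+q_1)$, $\xi_2=\xi\cdot(p_2+q_2)$ and $\xi_3=\xi\cdot(q_2-q_1)$, and likewise for $\theta$. Equation~\eqref{eq:cell} reads
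\[(\xi_1-\xi_2)\theta_1+\xi_2\theta_2+\xi_3\theta_3=\kappa_1\xi_1+\kappa_2(\xi_2-\xi_1)-\kappa_3\xi_2+(\kappa_4-\kappa_5)\xi_3-\kappa_6(\xi_1+\xi_3).\]
Thus $\theta_1=\kappa_1-\kappa_2-\kappa_6$, $\theta_2=\kappa_1-\kappa_3-\kappa_6$ and $\theta_3=\kappa_4-\kappa_5-\kappa_6$. For small $\eps$, the net is ergodic if
\[\kappa_1<\kappa_2+\kappa_6,\quad\kappa_1<\kappa_3+\kappa_6,\quad\kappa_1+\kappa_4<\kappa_2+\kappa_5+2\kappa_6,\quad\kappa_1+\kappa_5<\kappa_3+\kappa_4,\]
and it is transient if one of these inequalities is strictly reversed. For $\kappa=(1,0,2,0,0,\kappa_6)$, the net is thus ergodic if $\kappa_6>1$ and transient if $\kappa_6<1$. For $\kappa=(1,0,0,0,0,\kappa_6)$, it is transient whatever the value of $\kappa_6$.
\end{example}

\subsection{The diffusion limit}

Since $F$ is an arbitrary pointed polyhedral cone, we define the limit process through its resolvent. We write $H^1(F)$ for the Sobolev space of the interior of $F$ in $V$, and $\mathrm{d}f\in V$ for the gradient of $f$.

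\begin{definition}[Reflected Brownian motion]
The \emph{reflected Brownian motion} with data $(F,A,\theta)$ is the Markov process $Z$ on $F$ with continuous paths that has the following property. For every continuous compactly supported $\varphi$ on $V$ and every large enough $\alpha$, the function $f(x)=\mathbb{E}_x\int_0^\infty e^{-\alpha s}\varphi(Z(s))\,ds$ is continuous, belongs to $H^1(F)$, and satisfies
\begin{equation}
\label{eq:rbm}
\int_F\big(\alpha fg+\mathrm{d}g\cdot A\,\mathrm{d}f-(\theta\cdot A\,\mathrm{d}f)\,g\big)=\int_F\varphi g\qquad\text{for all }g\in H^1(F).
\end{equation}
\end{definition}

Equation~\eqref{eq:rbm} is the weak form of $\alpha f-\mathrm{div}(A\,\mathrm{d}f)-A^\top\theta\cdot\mathrm{d}f=\varphi$, with the boundary condition $A^\top n\cdot\mathrm{d}f=0$ on the facet with inward normal $n$. In the usual terms, $Z$ has covariance $A+A^\top$, drift $A^\top\theta$ and reflection directions $A^\top n$.

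\begin{theorem}
\label{th:rbm}
Let $\lambda$ be balanced and critical, and let $\lambda^\eps=\lambda+\eps\kappa+o(\eps)$ be positive rates. The reflected Brownian motion with data $(F,A,\theta)$ exists and is unique in law. Assume that $X^\eps$ starts from markings $m^\eps\in\calR$ that stay at bounded distance from $V$ and satisfy $\eps m^\eps\to x$; for instance $m^\eps=m_0$ and $x=0$. Then the process $Z^\eps(s)=\eps X^\eps(s/\eps^2)$ converges in law, in the Skorokhod space, to this Brownian motion started at $x$.
\end{theorem}

\begin{example}
Two queues in tandem form the net $0\to p_1\to p_2\to0$. With unit rates, $F$ is the quadrant and $A=\left(\begin{smallmatrix}1&-1\\0&1\end{smallmatrix}\right)$. We recover the covariance $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ and the reflection directions $(1,-1)$ and $(0,1)$ of Reiman's theorem. In Example~\ref{ex:stab}, the limit lives in a cone over a square, and $\xi'\cdot A\xi=(\xi_1-\xi_2)\xi'_1+\xi_2\xi'_2+\xi_3\xi'_3$.
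\end{example}

\section{Conclusion}

An exact product form is easily lost, but close to a critical balanced vector it survives asymptotically. One linear equation on the phases gives the ergodicity condition to first order, the limiting steady-state distribution, and the drift of the Brownian limit. This holds for any number of unbounded places and any synchronisation pattern compatible with (B1) and (B2).

Our statements are asymptotic. We give no rate of convergence, and we do not treat the case $\max_{h\in H_0}\theta\cdot h=0$, where higher-order terms matter. Proposition~\ref{prop:comp} claims no complexity bound, and it would be interesting to approximate $\theta$ efficiently when $T_0$ is a live open $\mathsf{\Pi}^3$-net. Slow transitions that violate (B2) move the net between several reachability classes of $T_0$, and seem to require other methods.

\begin{thebibliography}{99}
\bibitem{KM} U. Koppenhagen, E. W. Mayr. Optimal algorithms for the coverability, the subword, the containment, and the equivalence problems for commutative semigroups. \emph{Inf. Comput.} 158, 2000.
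\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proofs of Section~\ref{sec:qual}}

\subsection{Reachable markings and phases}

\begin{proof}[Proof of Lemma~\ref{lem:struct}]
Write $m\equiv m'$ if $m'$ is reachable from $m$ with transitions of $T_0$. By weak reversibility, this is an equivalence relation. It is compatible with addition, and $\calR$ is one of its classes by (B2). For $m\in\calR$ we have $m+v\equiv m_0+v$, which proves the first claim. Let $u,v\in M$. Applying this claim to $m=m_0+v$ shows that $u+v\in M$, and that $u-v\in M$ if $u\geqslant v$. Finally, every non-zero period dominates an element of $H$, every reachable marking dominates an element of $B$, and in both cases the difference is a period.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
(a) A vector $v\in\Lambda\cap\bbN^P$ is a period with $\mu^v=1$, so its decompositions over $H$ only use $H_0$. The rational cones $F$ and $V\cap\bbR^P_{\geqslant0}$ thus have the same rational points, and are equal.

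(b) Vectors of $\Lambda$ vanish outside $S$. Hence $z-m_y\in\Lambda\cap\bbN^P=M_0$. Likewise, $m-m_y+nh^*\in M_0$ for all $m\in\calR\cap y$ when $n\geqslant\max_pm_y(p)$.

(c) If $t$ is available in $z$, then for large $n$ the vector $z+nh^*$ belongs to $\calR$ and enables $t$. Thus $z+W(t)\in\cov$. To connect $z$ to $z'$, take a firing sequence from $z+nh^*$ to $z'+nh^*$ and translate it by $-nh^*$.

(d) Every phase contains a marking $a+\sum_{h\in H\setminus H_0}n_hh$ with $a\in B$. Its weight is $\nu(a)\prod_h(\mu^h)^{n_h}$, where $\mu^h<1$, and its distance to $V$ is at most $C(1+\sum_hn_h)$.

(e) The projection of a phase on $V$ is injective, and its image is a translate of the lattice $\Lambda$.
\end{proof}

\subsection{Energy inequalities}

We fix $\eta\in\bbR^P$ and use the weight $\rho(m)=\nu(m)e^{\eps\eta\cdot m}$ on $\calR$, for small enough $\eps$. Only $\eta=0$ and $\eta=\theta$ will be needed. Unless otherwise stated, functions belong to $L^2(\calR,\rho)$, whose norm and scalar product are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The positive constants $C,c$ may change from line to line. They may depend on the data and on their indices, but never on $\eps$ or on the functions.

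For $f:\calR\to\bbR$, we define $\nabla_tf(m)$ and $\nabla^\circ_tf(m)$ by~\eqref{eq:grad} if $m$ \emph{enables} $t$, and as $0$ otherwise. The generators for the rates $\lambda$ and $\lambda^\eps$ are $Q=\sum_t\lambda_t\nabla_t$ and $Q^\eps=\sum_t\lambda^\eps_t\nabla_t$; both are bounded on $L^2(\rho)$. We set
\[D(f)^2=\sum_{t\in T_0}\|\nabla_tf\|^2,\qquad\calE_\rho(f,g)=\sum_{t\in T_0}\lambda_t\langle\nabla_tf,\nabla_t^\circ g\rangle.\]

\begin{lemma}
\label{lem:path}
For $v\in\bbZ^P$, let $\calR_v=\{m\in\calR\mid m+v\in\calR\}$. Then
\[\sum_{m\in\calR_v}\rho(m)(f(m+v)-f(m))^2\leqslant C_vD(f)^2.\]
In particular, $\|\nabla_tf\|+\|\nabla^\circ_tf\|\leqslant CD(f)$ for all $t\in T$.
\end{lemma}

\begin{proof}
For each of the finitely many minimal elements $a$ of $\calR_v$, fix a sequence of transitions of $T_0$ leading from $a$ to $a+v$. Each $m\in\calR_v$ dominates such an $a$, and the same sequence leads from $m$ to $m+v$. Apply the Cauchy--Schwarz inequality along this path. Its length is bounded, and the weights along it are comparable to $\rho(m)$. Moreover $m$ is determined by $a$, by an index $i$ and by the $i$-th edge of the path, so each edge is used a bounded number of times.
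\end{proof}

\begin{lemma}
\label{lem:form}
We have $-\langle Qf,g\rangle_\nu=\calE_\nu(f,g)$ whenever $f$ and $ge^{-\eps\eta\cdot m}$ belong to $L^2(\rho)$. Moreover $|\calE_\rho(f,g)|\leqslant CD(f)D(g)$ and $\calE_\rho(f,f)\geqslant cD(f)^2$.
\end{lemma}

\begin{proof}
Group the pairs $(m,t)$, where $m$ enables $t\in T_0$, according to the vector $z=m-W^-(t)$ and to the component $K$ of $t$ in the bag graph of $T_0$. A non-empty group contains each transition of $K$ exactly once, and $\nu(m)\lambda_t=\mu^{z-m_0}\phi_t$. Let $r$ be the root of $K$, and $f_t^\pm=f(z+W^\pm(t))-f(z+r)$. Condition (B1) gives
\begin{equation}
\label{eq:group}
\sum_{t\in K}\phi_t(f_t^+-f_t^-)=0,\qquad\sum_{t\in K}\phi_t(f_t^+-f_t^-)(-f_t^-)=\frac12\sum_{t\in K}\phi_t(f_t^+-f_t^-)^2.
\end{equation}
By the first identity, we may replace $g(m)$ by $g(m)-g(z+r)=-\nabla_t^\circ g(m)$ in $\langle Qf,g\rangle_\nu$; all sums converge absolutely. The upper bound follows from Lemma~\ref{lem:path}. For the lower bound, replacing $e^{\eps\eta\cdot m}$ by $e^{\eps\eta\cdot z}$ changes $\calE_\rho(f,f)$ by at most $C\eps D(f)^2$, and the second identity then applies.
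\end{proof}

For $v\in M$, let $\tau_vf(m)=f(m+v)$ and $\rho_v=\mu^ve^{\eps\eta\cdot v}$. A change of variable and Lemma~\ref{lem:path} give
\begin{equation}
\label{eq:shift}
\|\one_{\calR+v}f\|=\rho_v^{1/2}\|\tau_vf\|,\qquad\|\tau_vf-f\|\leqslant C_vD(f).
\end{equation}
We draw two consequences when $\lambda$ is critical or subcritical; in the latter case, $H_0=\emptyset$, $M_0=\{0\}$ and $k=0$. First, let $O_N$ be the union of the sets $\calR+Nh$ for $h\in H\setminus H_0$. Since $\rho_h\leqslant1-c$ for these $h$,
\begin{equation}
\label{eq:tail}
\|\one_{O_N}f\|\leqslant Ce^{-cN}\|f\|+C_ND(f).
\end{equation}
Note that $\calR\setminus O_N\subseteq B_N+M_0$, where $B_N$ is the finite set of markings $a+\sum_{h\in H\setminus H_0}n_hh$ with $a\in B$ and $0\leqslant n_h<N$.

Second, for real $r\geqslant1$, let $I_r$ be the set of sums $\sum_{h\in H_0}n_hh$ with integers $0\leqslant n_h<r$. It has at least $r^k$ elements. Telescoping~\eqref{eq:shift} over the summands gives
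\begin{equation}
\label{eq:box}
\|\tau_vf-f\|\leqslant Cre^{C\eps r|\eta|}D(f)\qquad\text{for }v\in I_r.
\end{equation}

\begin{lemma}[Hardy, Poincar\'e and Nash inequalities]\ 
\label{lem:ineq}
\begin{itemize}
\item[(a)] For every $h\in H$, we have $(1-\rho_h^{-1/2})\|f\|\leqslant CD(f)$.
\item[(b)] If $\lambda$ is critical and $\eta\cdot h<0$ for all $h\in H_0$, then $\rho(\calR)<\infty$ and $\min_{x\in\bbR}\|f-x\|\leqslant C\eps^{-1}D(f)$. If $\lambda$ is subcritical and $\eta=0$, the same holds without the factor $\eps^{-1}$.
\item[(c)] If $\lambda$ is critical and $\eta=0$, then $\|f\|\leqslant CrD(f)+Cr^{-k/2}\|f\|_{L^1(\nu)}$ for all $r\geqslant1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:shift}, $\|f\|\leqslant\|\tau_hf\|+CD(f)\leqslant\rho_h^{-1/2}\|f\|+CD(f)$.

(b) The mass is finite since $\rho_h<1$ for all $h\in H$. Fix $N$ such that $Ce^{-cN}\leqslant1/4$ in~\eqref{eq:tail}. Fix $K$ such that $\sum_{h\in H_0}e^{K\eta\cdot h/2}\leqslant1/4$, and let $n=\lceil K/\eps\rceil$. Every marking outside $\Gamma=B_N+I_n$ belongs to $O_N$, or to $\calR+nh$ for some $h\in H_0$. By \eqref{eq:shift}, \eqref{eq:tail} and~\eqref{eq:box},
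\begin{equation}
\label{eq:core}
\|f\|\leqslant2\|\one_\Gamma f\|+C\eps^{-1}D(f).
\end{equation}
On $\Gamma+I_n$, the weight $\rho$ lies between two positive constants. Given $a,a'\in B_N$ and $v,v'\in I_n$, compare the values of $f$ at the successive points $a+v$, $a+v+v'$, $a'+v+v'$ and $a'+v'$. Sum the squared differences, using~\eqref{eq:box} for the first and third steps and Lemma~\ref{lem:path} for the second one. This gives
\[\sum_{m,m'\in\Gamma}(f(m)-f(m'))^2\leqslant C|I_n|\,\eps^{-2}D(f)^2.\]
Since $|\Gamma|\geqslant|I_n|$, the arithmetic mean $x$ of $f$ on $\Gamma$ satisfies $\|\one_\Gamma(f-x)\|\leqslant C\eps^{-1}D(f)$. It remains to apply~\eqref{eq:core} to $f-x$. In the subcritical case, $I_n=\{0\}$ and no factor $\eps^{-1}$ arises.

(c) With the same $N$, \eqref{eq:tail} gives $\|f\|\leqslant2\|\one_{B_N+M_0}f\|+CD(f)$. Let $g$ be the average of $\tau_vf$ over $v\in I_r$. Then $\|f-g\|\leqslant CrD(f)$ and $\|g\|_{L^1}\leqslant\|f\|_{L^1}$. On $B_N+M_0$ the weight $\nu$ is bounded from below, so $|g|\leqslant Cr^{-k}\|f\|_{L^1}$ there. Hence $\|\one_{B_N+M_0}g\|^2\leqslant Cr^{-k}\|f\|_{L^1}^2$.
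\end{proof}

\subsection{Recurrence analysis}

We use two standard facts about an irreducible generator $Q'$ on $\calR$ with bounded rates.
\begin{itemize}
\item[(E)] If $\sigma\neq0$ is a summable signed measure with $\sigma Q'=0$, then the chain is ergodic and $\sigma$ is proportional to its steady-state distribution. Indeed $|\sigma|e^{sQ'}\geqslant|\sigma|$ and both sides have the same mass, so $|\sigma|$ and $|\sigma|\pm\sigma$ are invariant.
\item[(T)] Let $\sigma$ be a positive weight such that $Q'$ is bounded on $L^2(\sigma)$. If $-\langle Q'f,f\rangle_\sigma\geqslant\gamma\|f\|_\sigma^2$ for all $f$ and some $\gamma>0$, then the chain is transient. Indeed $e^{sQ'}$ has norm at most $e^{-\gamma s}$, so return probabilities are integrable in time.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:rec}]
Take $\eta=0$. Since $\nu$ is invariant, the process is ergodic if and only if $\nu(\calR)<\infty$. By Lemma~\ref{lem:struct}, this holds if and only if $\lambda$ is subcritical.

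Let $Q'$ be the generator for rates $\lambda'$ close or equal to $\lambda$. By Lemma~\ref{lem:path}, $|\langle(Q'-Q)f,f\rangle|\leqslant C|\lambda'-\lambda|D(f)\|f\|$. If $\lambda$ is supercritical, Lemmas~\ref{lem:form} and~\ref{lem:ineq}(a) show that (T) applies. If $\lambda$ is subcritical, Lemma~\ref{lem:ineq}(b) shows that $-\langle Q'f,g\rangle$ is coercive on functions of mean zero. The Lax--Milgram theorem gives $g$ of mean zero with $\langle Q'f,1+g\rangle=0$ for all $f$ of mean zero. This equality also holds for constant $f$, so (E) applies to $\nu(1+g)$.

Let now $\lambda$ be critical. As in~\cite{Mathieu}, the process is transient if and only if
\begin{equation}
\label{eq:trans}
|f(m_0)|\leqslant CD(f)\qquad\text{for all }f\in L^2(\nu).
\end{equation}
To see it, let $g_\alpha=(\alpha-Q)^{-1}\one_{m_0}$. Transience means that $g_\alpha(m_0)$ stays bounded as $\alpha\downarrow0$. We have $\alpha\langle g_\alpha,f\rangle+\calE_\nu(g_\alpha,f)=f(m_0)$, and in particular $\alpha\|g_\alpha\|^2+cD(g_\alpha)^2\leqslant g_\alpha(m_0)$. If $g_\alpha(m_0)$ is bounded, letting $\alpha\downarrow0$ gives~\eqref{eq:trans}. Conversely, \eqref{eq:trans} gives $g_\alpha(m_0)^2\leqslant Cg_\alpha(m_0)$.

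If $k\leqslant2$, take $f(m)=\max\{0,1-\log(1+|(m-m_0)_V|)/\log n\}$. Lemma~\ref{lem:phase}(e) gives $D(f)^2\leqslant C/\log n$, so~\eqref{eq:trans} fails.

If $k\geqslant3$, let $x_r$ be the mean of $f$ on $m_0+I_r$. Since $\nu=1$ on $m_0+M_0$, we have $x_r\to0$ as $r\to\infty$, while $x_1=f(m_0)$. For $v\in I_r$ and $v'\in I_{2r}$, compare $f(m_0+v)$ and $f(m_0+v')$ with $f(m_0+v+v')$. The Cauchy--Schwarz inequality and~\eqref{eq:box} give $|x_r-x_{2r}|\leqslant Cr^{1-k/2}D(f)$. Summing over $r=1,2,4,\dots$ proves~\eqref{eq:trans}.
\end{proof}

\section{Proofs of Section~\ref{sec:quant}}

\subsection{The response vector}

Let $\gamma$ be a closed walk in the graph on $\cov$, where edges may be crossed in both directions. Its $i$-th step uses the edge $z_i\to z_i+W(t_i)$, with sign $s_i=1$ if it is crossed forwards and $s_i=-1$ otherwise. Its \emph{cycle field} is
\[J^\gamma_t(y)=\nu(y)^{-1}\sum_{i\,:\,t_i=t,\ z_i\in y}s_i.\]
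Thus $\langle J,J^\gamma\rangle_Y=\nu(Y)^{-1}\sum_is_iJ_{t_i}(z_i)$. Let $\calZ$ be the space of finite linear combinations of cycle fields.

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Since $\cov$ is connected, a field of finite norm is orthogonal to $\calZ$ if and only if it is the gradient of a function $u$ on $\cov$. For $v\in\Lambda$, the function $u(\cdot+v)-u$ then has zero gradient. It is therefore a constant, which is additive in $v$, so $u$ has a slope. Hence $\nabla\calU=\calZ^\perp$, and $\calU$ is complete. The slope is continuous because each $u(m_0+h)-u(m_0)$ is a sum of values of $\nabla u$ along a fixed path.

If $t$ is available in a phase, then this phase contains a marking of $\calR$ that enables $t$. Apply the proof of Lemma~\ref{lem:path} to one such marking per phase. The phase of $m$ is determined by $a$, by $i$ and by the phase of the $i$-th edge, so we get
\[\|\nabla u\|_Y^2+\|\nabla^\circ u\|_Y^2\leqslant C\sum_{t\in T_0}\sum_y\bar\nu(y)\nabla_tu(y)^2.\]
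Summing~\eqref{eq:group} over the groups of $\cov$ modulo $\Lambda$ gives $\calE_Y(u,u)=\frac12\sum_{t,y}\lambda_t\bar\nu(y)\nabla_tu(y)^2$. Hence $\calE_Y$ is bounded and coercive.

For the density claim, we may subtract $z\mapsto\xi\cdot z$ and assume that $u$ is a function on $Y$. Its truncations at levels $\pm n$ converge to $u$ by dominated convergence. For bounded $u$ and finite $Y'\subseteq Y$, we have $\|\nabla(u\one_{Y\setminus Y'})\|_Y^2\leqslant C\sup u^2\cdot\bar\nu(Y\setminus Y')$, which can be made arbitrarily small.
\end{proof}

For a bounded field $J$, let $w_J$ solve~\eqref{eq:cell} with $J$ in place of $\kappa$. The \emph{residual} of a simple function $w'$ is the bounded field $j_t=\lambda_t\nabla_t^\circ w'-J_t$. It satisfies $\langle\nabla u,j\rangle_Y=\calE_Y(u,w'-w_J)$ for all $u\in\calU$. Since $\nabla\calU=\calZ^\perp$, we obtain
\begin{equation}
\label{eq:res}
c\,\|\nabla(w'-w_J)\|_Y\leqslant\dist(j,\calZ)\leqslant C\,\|\nabla(w'-w_J)\|_Y.
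\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
The minimal elements and the minimal periods of a congruence class of a finitely presented commutative monoid are computable~\cite{KM}. This gives $B$ and $H$. The numbers $\mu^{W(t)}$, for $t\in T_0$, are obtained from finite rational linear systems. Finding firing sequences then gives the rational numbers $\mu^h$ and $\nu(m)$.

Assume that $\lambda$ is critical. The phases can be enumerated, and the proof of Lemma~\ref{lem:phase}(d) bounds explicitly the weight of those not yet listed. Hence the norm of a computable field with a known bound can be approximated to any precision. The constant $c$ in~\eqref{eq:res} and a bound on the norm of the slope map are also computable. Indeed they come from finitely many paths, starting at $m_0$ or at minimal elements of the semilinear sets $\calR_v$.

Given such a field $J$ and $\delta>0$, search for a rational simple function $w'$ and a rational $j'\in\calZ$ such that the residual $j$ satisfies $\|j-j'\|_Y<\delta$. The search terminates by Lemma~\ref{lem:cell} and~\eqref{eq:res}, and it gives the slope of $w_J$ up to a known multiple of $\delta$. With $J=\kappa$, we obtain $\theta$.

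For a rational $\xi'\in V$, the map $u\mapsto\xi'\cdot\mathrm{slope}(u)$ is a linear combination of the differences $u(m_0+h)-u(m_0)$, $h\in H_0$. It thus equals $\langle\nabla u,J\rangle_Y$ for a computable, finitely supported $J$. Taking $u=u_\xi$ shows that $w_J$ has slope $(A^\top)^{-1}\xi'$, and this yields $A$. If $H_0=H$, then $Y$ is finite, and all these equations are finite rational linear systems.
\end{proof}

\subsection{Ergodicity and steady-state distribution}

We take $\eta=\theta$, and we measure functions on the scale $\eps^{-1}$ with the norm
\[\tn{f}=\|f\|+\eps^{-1}D(f).\]
For a bounded function $\omega$ on $\calR$, let $\mult{\omega}=\limsup_{\eps\to0}\sup_{g\neq0}\|\omega g\|/\tn{g}$. Terms of the form $CD(g)$ do not contribute to this quantity, since $D(g)\leqslant\eps\tn{g}$. Let also $\partial_K=\{m\in\calR\mid m(p)\leqslant K\text{ for some }p\in S\}$.

\begin{lemma}
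\label{lem:mult}
We have $\mult{\one_{\partial_K}}=0$ for every $K\in\bbN$. If $\omega$ is a bounded function of the phase, then $\mult{\omega}^2\leqslant\sum_y\nu(y)\omega(y)^2$.
\end{lemma}

\begin{proof}
Since $h^*\geqslant1$ on $S$, a marking belongs to at most $K+1$ of the sets $\partial_K+ih^*$, $i\in\bbN$. Given $n$ and $g$, there is thus $i<n$ with $\|\one_{\partial_K+ih^*}g\|^2\leqslant(K+1)\|g\|^2/n$. Since $\rho_{ih^*}\to1$, we have for small $\eps$
\[\|\one_{\partial_K}g\|\leqslant\|\one_{\partial_K}\tau_{ih^*}g\|+C_nD(g)\leqslant2\sqrt{(K+1)/n}\,\|g\|+C_nD(g).\]
Letting $\eps\to0$ and then $n\to\infty$ proves the first claim.

Let $y$ be a phase, $m_y\in\calR\cap y$ and $v=m_0-m_y$. By Lemma~\ref{lem:phase}(b), there is $K$ such that $m+v\in\calR$ for all $m\in(\calR\cap y)\setminus\partial_K$. For these markings, $\rho(m)=\nu(y)e^{-\eps\theta\cdot v}\rho(m+v)$. Lemma~\ref{lem:path} gives
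\[\|\one_yg\|\leqslant\|\one_{\partial_K}g\|+(1+o(1))\,\nu(y)^{1/2}\|g\|+C_yD(g).\]
Hence $\mult{\one_y}^2\leqslant\nu(y)$. The set $\calR\setminus O_N$ meets finitely many phases, so~\eqref{eq:tail} gives $\mult{\omega}^2\leqslant\sum_y\nu(y)\omega(y)^2+Ce^{-cN}\sup\omega^2$ for every $N$.
\end{proof}

\begin{lemma}
\label{lem:key}
There is a constant $C$ such that every bounded field $j$ satisfies
\[\Delta(j):=\limsup_{\eps\to0}\ \sup_{f,g\neq0}\frac{\big|\sum_t\langle\nabla_tf,\,j_tg\rangle\big|}{\eps\,\tn{f}\,\tn{g}}\leqslant C\,\dist(j,\calZ).\]
\end{lemma}

\begin{proof}
The map $\Delta$ is a seminorm on bounded fields, and $\Delta(j)\leqslant C\|j\|_Y$ by Lemmas~\ref{lem:path} and~\ref{lem:mult}. It therefore suffices to show that $\Delta(J^\gamma)=0$ for every closed walk $\gamma$. Let $\tilde g(m)=g(m)e^{\eps\theta\cdot m}$. Then
\[\sum_t\langle\nabla_tf,J_t^\gamma g\rangle=\sum_{v\in\Lambda}\ \sum_{i\,:\,z_i+v\in\calR}s_i\,\nabla_{t_i}f(z_i+v)\,\tilde g(z_i+v).\]
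Call $v$ \emph{good} if, for every $i$, the vector $z_i+v$ belongs to $\calR$ and enables $t_i$. By Lemma~\ref{lem:phase}(b), there is $K$ such that $v$ is good as soon as one of the $z_i+v$ belongs to $\calR\setminus\partial_K$. The vectors that are not good thus contribute at most $C_\gamma D(f)\|\one_{\partial_K}g\|$.

For good $v$, replace $\tilde g(z_i+v)$ by $\tilde g(z_1+v)$. By Lemma~\ref{lem:path}, the total error is at most $C_\gamma D(f)(D(g)+\eps\|g\|)$. After this replacement, the sum over $i$ vanishes, because $\gamma+v$ is a closed walk in the reachability graph. By Lemma~\ref{lem:mult}, both error terms are $o(\eps)\tn{f}\tn{g}$, uniformly in $f$ and $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:erg}]
Fix $\delta>0$. Choose a simple function $w'(z)=\theta\cdot z+\psi(z)$ with $\|\nabla(w'-w)\|_Y\leqslant\delta$, and let $j_t=\lambda_t\nabla_t^\circ w'-\kappa_t$ be its residual. Define
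\[\rho'=\nu e^{\eps w'}=\rho e^{\eps\psi},\qquad\calB(f,g)=-\eps^{-2}\langle Q^\eps f,g\rangle_{\rho'}.\]
Applying Lemma~\ref{lem:form} to $f$ and $ge^{\eps w'}$, we get
\[\eps^2\calB(f,g)=\sum_t\lambda_t\big\langle\nabla_tf,\,e^{\eps\nabla_t^\circ w'}\nabla_t^\circ g\big\rangle_{\rho'}+\sum_t\big\langle\nabla_tf,\,\big(\lambda_t(e^{\eps\nabla_t^\circ w'}-1)-\eps\kappa_t^\eps\big)g\big\rangle_{\rho'}.\]
The functions $\psi$ and $\nabla_t^\circ w'$ are bounded. Hence, uniformly in $f$ and $g$,
\[\calB(f,g)=\eps^{-2}\calE_\rho(f,g)+\eps^{-1}\sum_t\langle\nabla_tf,j_tg\rangle+o(1)\,\tn{f}\tn{g}.\]
By~\eqref{eq:res} and Lemma~\ref{lem:key}, there is a constant $C_1$ independent of $\delta$ such that, for $\eps$ small enough in terms of $\delta$,
\begin{equation}
\label{eq:close}
\big|\calB(f,g)-\eps^{-2}\calE_\rho(f,g)\big|\leqslant C_1\delta\,\tn{f}\tn{g}.
\end{equation}

(1) Here $1-\rho_h^{-1/2}\geqslant c\eps$. Lemmas~\ref{lem:form} and~\ref{lem:ineq}(a) give $\eps^{-2}\calE_\rho(f,f)\geqslant c\tn{f}^2$ for all $f$, with $c$ independent of $\delta$. For small $\delta$, \eqref{eq:close} shows that (T) applies to $Q^\eps$ with the weight $\rho'$.

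(2) All our inequalities are homogeneous in $\rho$, so we may divide $\rho$ and $\rho'$ by $\rho(\calR)$. Then $\rho=\rho^\eps$ and $\tn{1}=1$. Let $L^2_0$ be the space of functions of mean zero. By Lemmas~\ref{lem:form} and~\ref{lem:ineq}(b) and by~\eqref{eq:close}, for small $\delta$ we have $\calB(f,f)\geqslant c\tn{f}^2$ on $L^2_0$, with $c$ independent of $\delta$. Since $\calE_\rho(f,1)=0$, we also have $|\calB(f,1)|\leqslant C_1\delta\tn{f}$. The Lax--Milgram theorem provides $g\in L^2_0$ such that
\[\calB(f,1+g)=0\quad\text{for all }f\in L^2_0,\qquad\text{and}\qquad\tn{g}\leqslant C_1\delta/c.\]
The equality also holds for constant $f$, and thus for all $f$. Hence $\sigma=\rho e^{\eps\psi}(1+g)$ is summable, has mass $1+o(1)$, and satisfies $\sigma Q^\eps=0$. By (E), the process is ergodic and $\pi^\eps=\sigma/\sigma(\calR)$. It follows that $\limsup_{\eps\to0}\|\pi^\eps/\rho^\eps-1\|\leqslant C_1\delta/c$. Since $\delta$ is arbitrary, this proves the announced limit.

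By the Cauchy--Schwarz inequality, it suffices to prove the last claim of the theorem for $\rho^\eps$. Normalise the Lebesgue measure on $V$ so that $\Lambda$ has covolume one. For a continuous function $\zeta$ on $\bbR^P$ with $|\zeta(x)|\leqslant C(1+|x|)^q$, we show that
\[\eps^k\sum_{m\in\calR}\nu(m)e^{\eps\theta\cdot m}\zeta(\eps m)\longrightarrow\nu(Y)\int_Fe^{\theta\cdot x}\zeta(x)\,dx.\]
By Lemma~\ref{lem:phase}(a,b), the terms of one phase $y$ form a Riemann sum, which tends to $\nu(y)\int_Fe^{\theta\cdot x}\zeta$. Every marking outside $B_N+M_0$ can be written $a+\sum_{h\in H\setminus H_0}n_hh+v$, with $a\in B$, $v\in M_0$ and some $n_h\geqslant N$. These markings contribute at most $Ce^{-cN}\eps^k\sum_{v\in M_0}e^{\eps\theta\cdot v}(1+\eps|v|)^q\leqslant Ce^{-cN}$, which concludes the proof.
\end{proof}

\subsection{The diffusion limit}

We now take $\eta=0$, so that $\rho=\nu$. We first prove tightness, and then identify the limit through its resolvent. In the next two lemmas, a horizon $\Theta>0$ is fixed and constants may depend on it.

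\begin{lemma}
\label{lem:heat}
Let $X^\eps$ start at $m\in\calR$, let $d=1+\dist(m,V)$, and let $p_s$ be the density of the law of $X^\eps(s)$ with respect to $\nu$. There is $C$, independent of $m$ and $\eps$, such that for $s\leqslant\Theta\eps^{-2}$:
\begin{itemize}
\item[(a)] $\|p_s\|\leqslant e^{Cd}$, and $\|p_s\|\leqslant Cs^{-k/4}$ if $s\geqslant Cd$;
\item[(b)] $\mathbb{E}\exp\big(|(X^\eps(s)-m)_V|/(2\sqrt s)\big)\leqslant C$ if $s\geqslant Cd^3$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\log\mu$ is orthogonal to $V$, we have $\|p_0\|^2=1/\nu(m)\leqslant e^{Cd}$. Let $\ell(m')=|(m'-m)_V|$. For $0\leqslant\beta\leqslant1$ and $K>0$, let $\psi=\beta\min(\ell,K)$ and $q=p_se^\psi$. Then
\[\tfrac12\tfrac{d}{ds}\|q\|^2=-\calE_\nu(qe^\psi,qe^{-\psi})+\eps\sum_t\kappa_t^\eps\langle\nabla_t(qe^\psi),qe^{-\psi}\rangle.\]
The functions $e^{-\psi}\nabla_t(qe^\psi)-\nabla_tq$ and $e^{\psi}\nabla^\circ_t(qe^{-\psi})-\nabla^\circ_tq$ have norm at most $C\beta\|q\|$. Lemmas~\ref{lem:path} and~\ref{lem:form} and Young's inequality therefore give
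\begin{equation}
\label{eq:davies}
\tfrac{d}{ds}\|q\|^2\leqslant-cD(q)^2+C(\beta+\eps)^2\|q\|^2.
\end{equation}

(a) Take $\beta=0$ and $\Phi(s)=e^{-C\eps^2s}\|p_s\|^2$. This function is non-increasing, which gives the first bound. Since $\|p_s\|_{L^1}=1$, Lemma~\ref{lem:ineq}(c) gives $\Phi'\leqslant-cr^{-2}(\Phi-C_0r^{-k})$ for all $r\geqslant1$. With $r=1$, we get $\Phi\leqslant2C_0$ after time $Cd$. From then on we take $r=(2C_0/\Phi)^{1/k}$, and get $\Phi'\leqslant-c\,\Phi^{1+2/k}$. Hence the second bound holds for $s\geqslant C_2d$, for some $C_2\geqslant1$.

(b) Let $n(s,\beta)=\|p_se^{\beta\ell}\|$. Integrating~\eqref{eq:davies} and letting $K\to\infty$ gives $n(s',\beta)\leqslant e^{C(\beta+\eps)^2(s'-s)}n(s,\beta)$ for $s\leqslant s'$. The Cauchy--Schwarz inequality gives $n(s,\beta/2)^2\leqslant n(s,0)\,n(s,\beta)$.

Assume that $s\geqslant(4C_2d)^3$, and write $s=4^Ls_0$ with $C_2d\leqslant s_0<4C_2d$. Let $s_i=4^is_0$ and $a_i=s_i^{k/4}n(s_i,s_i^{-1/2})$. The two inequalities above and (a) give
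\[a_0\leqslant e^{Cs_0},\qquad a_{i+1}\leqslant Ca_i^{1/2}\quad\text{for }i<L.\]
Since $s\geqslant s_0^3$, we have $2^L\geqslant s_0$, and thus $a_L\leqslant C$. Finally,
\[\mathbb{E}\,e^{\ell(X^\eps(s))/(2\sqrt s)}\leqslant n(s,s^{-1/2})\,\|e^{-\ell/(2\sqrt s)}\|\leqslant C,\]
because the last norm is at most $Cs^{k/4}$ by Lemma~\ref{lem:phase}(e).
\end{proof}

\begin{lemma}
\label{lem:tight}
Under the assumptions of Theorem~\ref{th:rbm}, the processes $Z^\eps$ are tight. Their limit points have continuous paths in $F$ that start at $x$.
\end{lemma}

\begin{proof}
The number of firings during a time $s$ is dominated by a Poisson variable of mean $Cs$. Let $s\leqslant\Theta\eps^{-2}$. Then $|X^\eps(s)-m^\eps|\leqslant\eps^{-3}$, except with a probability smaller than any power of $\eps$. Since $\dist(m^\eps,V)$ is bounded, Lemma~\ref{lem:heat}(a) gives $\mathbb{P}(X^\eps(s)\in E)\leqslant C\nu(E)^{1/2}$ for all $E\subseteq\calR$. With Lemma~\ref{lem:phase}(d,e), we obtain a constant $K$ such that, for small $\eps$,
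\begin{equation}
\label{eq:collapse}
\mathbb{P}\big(\dist(X^\eps(s),V)>K\log(1/\eps)\big)\leqslant\eps^8.
\end{equation}
Let $s+\eps^{-1/2}\leqslant s'\leqslant\Theta\eps^{-2}$, and apply the Markov property at time $s$. We use the Poisson bound on the event in~\eqref{eq:collapse}, and Lemma~\ref{lem:heat}(b) on its complement. This gives
\[\mathbb{E}\,|(X^\eps(s')-X^\eps(s))_V|^4\leqslant C+C(s'-s)^2\leqslant C(s'-s)^2.\]
By Kolmogorov's criterion, the piecewise linear interpolations of $Z^\eps_V$ on the grid $\eps^{3/2}\bbN$ are tight in the space of continuous paths. With probability tending to one, no grid interval in $[0,\Theta]$ contains more than $\eps^{-3/4}$ firings, and the event in~\eqref{eq:collapse} occurs at no grid point. Hence $Z^\eps$ is uniformly close to this interpolation. Its limit points take values in $V\cap\bbR^P_{\geqslant0}=F$.
\end{proof}

Let $\nu_\eps=\eps^k\nu/\nu(Y)$. For a continuous compactly supported $\varphi$ on $V$, let
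\[f_\eps(m)=\mathbb{E}_m\int_0^\infty e^{-\alpha s}\varphi\big(\eps X^\eps(s/\eps^2)_V\big)\,ds,\]
so that $|f_\eps|\leqslant\sup|\varphi|/\alpha$.

\begin{lemma}
\label{lem:resolvent}
There is $\alpha_0$ such that, for $\alpha\geqslant\alpha_0$, equation~\eqref{eq:rbm} has a unique solution $f\in H^1(F)$. This solution is bounded and continuous on $F$. Extend it to a bounded continuous function on $V$. Then, for all $r,\delta>0$,
\[\nu_\eps\big\{m\in\calR\ \big|\ |\eps m_V|\leqslant r\text{ and }|f_\eps(m)-f(\eps m_V)|>\delta\big\}\longrightarrow0.\]
\end{lemma}

\begin{proof}
For large $\alpha$, the left-hand side of~\eqref{eq:rbm} is coercive on $H^1(F)$, which gives existence and uniqueness. The cone $F$ is the region above the graph of a Lipschitz function. Flatten this graph and extend $f$ by even reflection. We obtain a weak solution, in the whole space, of a uniformly elliptic equation in divergence form with bounded measurable coefficients and bounded right-hand side. Such solutions are locally H\"older continuous by the De Giorgi--Nash theorem~\cite[Theorem~8.24]{GT}; for $k=1$, every $H^1$ function is continuous. Boundedness will follow from the convergence.

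In the rest of the proof, norms and scalar products on $\calR$ refer to $\nu_\eps$. For every $g_\eps\in L^2$, the resolvent equation reads
\begin{equation}
\label{eq:weak}
\alpha\langle f_\eps,g_\eps\rangle+\sum_t\big\langle\eps^{-1}\nabla_tf_\eps,\ \lambda_t\eps^{-1}\nabla^\circ_tg_\eps-\kappa^\eps_tg_\eps\big\rangle=\big\langle\varphi(\eps m_V),g_\eps\big\rangle.
\end{equation}
For large $\alpha$, the bilinear form on the left is coercive for $\tn{\cdot}$, uniformly in $\eps$. Hence $f_\eps$ does belong to $L^2$, and $\tn{f_\eps}\leqslant C$ by Lemma~\ref{lem:phase}(e).

\emph{Compactness.} For $x\in V$, let $[x]_\eps\in\Lambda$ be obtained by rounding down the coordinates of $x/\eps$ in a fixed basis of $\Lambda$. For $z\in\cov$, let $f_\eps^z(x)=f_\eps(z+[x]_\eps)$. Points of the interior $F^\circ$ are positive on $S$. By Lemma~\ref{lem:phase}(b), $f^z_\eps$ is thus defined on any compact subset of $F^\circ$ for small $\eps$. By Lemma~\ref{lem:path}, the functions $f^z_\eps$ and $\eps^{-1}(f_\eps^{z'}-f_\eps^z)$ are bounded in $L^2$, with bounds that depend on $z,z'$ but not on the compact set. Moreover $f_\eps^{z+v}(x)=f_\eps^z(x+\eps v)$ for $v\in\Lambda$. By the Kolmogorov--Riesz theorem and a diagonal argument, every sequence $\eps\to0$ has a subsequence along which, for all $z\in\cov$,
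\[f_\eps^z\to\hat f\ \text{ strongly},\qquad\eps^{-1}(f_\eps^z-f_\eps^{m_0})\to U(\cdot\,;z)\ \text{ weakly},\qquad\text{in }L^2_{\mathrm{loc}}(F^\circ).\]
Here $\hat f\in H^1(F)$ does not depend on $z$. For almost every $x$, the function $U_x=U(x;\cdot)$ has slope $\mathrm{d}\hat f(x)$. Also $\nabla_tU_x(z)$ is the weak limit of $\eps^{-1}\nabla_tf_\eps(z+[x]_\eps)$. Weak lower semicontinuity gives $\int_F\|\nabla U_x\|_Y^2\,dx<\infty$, so $U_x\in\calU$ almost everywhere.

\emph{Identification.} Let $g,g_1$ be smooth compactly supported functions on $V$, and let $\chi$ be a finitely supported function of the phase. In~\eqref{eq:weak}, take $g_\eps(m)=g(x)+\eps\chi(m)g_1(x)$, where $x=\eps m_V$. If $m$ enables $t$, then
\[\eps^{-1}\nabla_t^\circ g_\eps(m)=\mathrm{d}g(x)\cdot W^\circ(t)+g_1(x)\nabla_t^\circ\chi(m)+O(\eps).\]
The right factors in~\eqref{eq:weak} are thus uniformly bounded, and they vanish when $x$ lies outside a fixed ball. The left factors are bounded in $L^2$. Inside this ball, discard the markings whose phase is outside a large finite set, and those for which $x$ is outside a large compact subset of $F^\circ$. By Lemma~\ref{lem:phase}(b,d,e), their $\nu_\eps$-measure is arbitrarily small in the limit, and so is their contribution. On the remaining markings we use the convergences above. We obtain
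\[\int_F\Big(\alpha\hat fg+\calE_Y\big(U_x,\ z\mapsto\mathrm{d}g(x)\cdot z+g_1(x)\chi(z)\big)-\langle\nabla U_x,\kappa\rangle_Y\,g\Big)dx=\int_F\varphi g.\]
Taking $g=0$ shows that $\calE_Y(U_x,\chi)=0$ almost everywhere. By the density claim of Lemma~\ref{lem:cell}, $U_x=u_{\mathrm{d}\hat f(x)}$. The definition of $A$ and~\eqref{eq:einstein} now give~\eqref{eq:rbm} for smooth compactly supported $g$, and these functions are dense in $H^1(F)$. Hence $\hat f=f$ for every subsequence. The announced convergence in measure follows, after discarding the same markings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rbm}]
Let $Z$ be a limit point of $Z^\eps$, and let $s>0$. By Lemma~\ref{lem:heat}(a), for small $\eps$ we have $\mathbb{P}(X^\eps(s/\eps^2)\in E)\leqslant C_s\,\nu_\eps(E)^{1/2}$ for all $E\subseteq\calR$. By Lemmas~\ref{lem:tight} and~\ref{lem:resolvent}, the bounded variables $f_\eps(X^\eps(s/\eps^2))-f(Z^\eps(s)_V)$ therefore tend to $0$ in probability. Write the Markov property of $X^\eps$ at time $s/\eps^2$, test it against bounded continuous functions of finitely many earlier values, and pass to the limit. We obtain
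\begin{equation}
\label{eq:markov}
f(Z(s))=\mathbb{E}\Big[\int_0^\infty e^{-\alpha r}\varphi(Z(s+r))\,dr\ \Big|\ Z(s'),\ s'\leqslant s\Big].
\end{equation}
Since $f$ and $Z$ are continuous and $Z(0)=x$, taking expectations and letting $s\downarrow0$ gives~\eqref{eq:markov} for $s=0$ too.

By uniqueness of Laplace transforms, the case $s=0$ shows that the law $P_r(x,\cdot)$ of $Z(r)$ is determined by $x$ and by equation~\eqref{eq:rbm}. Every $x\in F$ is a limit of points $\eps m^\eps$ with $m^\eps\in m_0+M_0$, so these kernels are defined on the whole of $F$. They are measurable, as their Laplace transforms are continuous in $x$. The case $s>0$ then says that $Z$ is a Markov process with transition kernels $P_r$. This proves existence and uniqueness of the reflected Brownian motion, and shows that all limit points of $Z^\eps$ have its law.
\end{proof}

\end{document}
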